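# OPTIMAL-MARGIN TROPICAL SUPPORT VECTOR MACHINES UNDER LABEL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boïté and Molfessis obtain a tropical hyperplane of optimal margin from an eigenvector of a Shapley operator, provided that the classes are separable. A single wrong label can destroy this hypothesis. We show that the optimal margin can still be reached when a constant fraction of the labels is wrong. Suppose that each of $p$ points in dimension $d$ is mislabelled independently, with an unknown probability that depends on the point and is at most a fixed $\eta<1/2$. In randomized strongly polynomial time, we compute one tropical hyperplane that achieves the full optimal margin of the clean data on all but $\eta p+\tilde O(\sqrt{dp})$ of the labelled points. The result holds for any number of classes up to $d$, and it tolerates arbitrary outliers. The same guarantee holds on unseen data, with a sample size whose dependence on $d$ is optimal up to logarithms. The proof uses the eigenvectors of an order-statistic Shapley operator, which either give a good hyperplane or point to labels that should be corrected.

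## 1. Introduction

We work in max-plus geometry, with points having finite coordinates. Throughout, $d$ is the dimension and $n$ is the number of classes, with $2\le n\le d$. A scalar is added to a vector coordinatewise.

**Definition 1.** For $a,x\in\mathbb R^d$ and $i\in[d]$, let
$$D_i(x,a):=\max(x-a)-(x_i-a_i)\ \ge 0 .$$
The $i$-th *sector* of apex $a$ is the set where $D_i(\cdot,a)$ vanishes. The $d$ sectors cover $\mathbb R^d$.

A *configuration* $\sigma:[d]\to[n]$ gives a class to each sector. An apex and a configuration define a *tropical parametrized hyperplane* $H=H_a^\sigma$, or *hyperplane* for short. We do not require $\sigma$ to be onto, and we call $H$ *constant* when $\sigma$ is.

**Definition 2.** The *margin* of $H=H_a^\sigma$ at a point $x$ with label $k$ is
$$m_H(x,k):=\min\{D_i(x,a):\ \sigma(i)\ne k\},\qquad \min\emptyset:=+\infty .$$

This is the margin of [4, Definition 4]. It is positive exactly when every sector containing $x$ has class $k$.

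**The noisy classification problem.** Fix arbitrary points $x^1,\dots,x^p\in\mathbb Q^d$. When their classes are separable, Propositions 21 and 23 of Boïté and Molfessis [4] give a hyperplane of optimal margin. We want to reach that margin while seeing only corrupted labels.

**Definition 3.** Let $\nu^*>0$, $\eta\in[0,1)$, $\gamma\in(0,1]$ and $q\in\{0,\dots,p\}$. Independent random labels $y_1,\dots,y_p\in[n]$ have *parameters* $(\nu^*,\eta,\gamma,q)$ if there is a hyperplane $H^*=H_{a^*}^{\sigma^*}$ with the following property. For all but at most $q$ indices $j$, some class $c_j$ satisfies:

1. $m_{H^*}(x^j,c_j)\ge\nu^*$;
2. $\mathbb P(y_j\ne c_j)\le\eta$;
3. $\mathbb P(y_j=c_j)\ge\mathbb P(y_j=k)+\gamma$ for all $k\ne c_j$.

These indices are *regular*, and the others are *outliers*.

When $\eta<1/2$, condition 3 follows from condition 2 with $\gamma=1-2\eta$. This is the noise condition of Massart and Nédélec [14]. With several classes, $\eta$ may exceed $1/2$.

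Given $\delta\in(0,1)$, we write
$$L:=\lceil\log_2(20d^2p^2/\delta)\rceil\ge 6,\qquad \Lambda:=L/\gamma .$$

**Theorem 4.** *There are an absolute constant $C$ and a randomized strongly polynomial algorithm with the following property. The algorithm receives the points, the labels, $\gamma$, $q$ and $\delta$. It solves at most $2p$ mean payoff games, and returns a hyperplane $H$ and a number $\nu\in[0,+\infty]$. If the labels have parameters $(\nu^*,\eta,\gamma,q)$, then with probability at least $1-\delta$,*
$$\nu\ge\nu^*\qquad\text{and}\qquad \#\{j:\ m_H(x^j,y_j)<\nu\}\ \le\ \eta p+C\sqrt{\Lambda^3dp}+C\Lambda dq .$$

The probability is over the labels and the draws of the algorithm, which knows neither $\nu^*$ nor $\eta$. For $q=0$, one can take for $\nu^*$ the optimal margin of the clean data. The leading term is the error of $H^*$ itself when every label is corrupted with probability $\eta$. The bound does not depend on $\nu^*$ or on the size of the coordinates. Without noise, one game suffices and the bound becomes $dq$ (Corollary 11). The optimal-margin theorem of [4] for point clouds is the case $\eta=q=0$ of that corollary.

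*Remark 5.* Tropical SVMs go back to Gärtner and Jaggi [11]. For overlapping classes, [4, Proposition 17] moves points until the intersection of the hulls has empty interior. This gives no positive margin and no bound on the number of errors. Tang, Wang and Yoshida [16] write a soft-margin linear program once the two leading coordinates of every point are prescribed. There are exponentially many prescriptions, and they treat the case where each class stays in one sector. Recent progress on games (Theorem 13) makes the separable case strongly polynomial, but does not address noise. We know of no earlier polynomial-time algorithm that returns a tropical hyperplane with error $\eta+o(1)$ in this model, even without a margin guarantee.

*Remark 6.* For ordinary halfspaces with Massart noise, error $\eta+\varepsilon$ was first reached efficiently by Diakonikolas, Gouleakis and Tzamos [8], and in strongly polynomial time in [9]. These algorithms label one region after another and do not return a halfspace. Chen, Koehler, Moitra and Yau [5] showed how to convert such a classifier into a halfspace. We borrow this two-step plan. Their results do not give Theorem 4: exponentiating tropical data, as in [4, Section 3.3], produces numbers of pseudo-polynomial length, and the resulting classifier is not a tropical hyperplane and has no guaranteed tropical margin.

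## 2. Tropical Classification with Noisy Labels

The algorithm keeps its own *working labels* $z_j\in\{0\}\cup[n]$, where $0$ means that no class has been given yet. It solves eigenproblems for the working labels only. The observed labels serve to choose among the corrections that the eigenproblems suggest.

### 2.1. Order statistics and Shapley operators.

We write $\max^{(b)}$ for the $b$-th largest member of a family, counted with multiplicity.

**Definition 7.** Let $A\subset[p]$, let $z$ be working labels and let $b\ge1$ be an integer. Put $F^k:=\{j\in A:\ z_j\ne k\}$, and assume that $|F^k|\ge b$ for all $k\in[n]$. The *operator of* $(A,z,b)$ is
$$T(a)_i:=\min_{k\in[n]}\ \operatorname*{max^{(b)}}_{j\in F^k}\ \big(x^j_i+\min(a-x^j)\big).$$

It is continuous, non-decreasing and commutes with the addition of scalars, so it is a Shapley operator.

#### 2.1.1. *Margins and witness sets.*

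**Lemma 8.** *Let $a,a'\in\mathbb R^d$ and $i\in\arg\max(a'-a)$. Then $D_i(x,a)\le D_i(x,a')$ for all $x$.*

*Proof.* We have $D_i(x,a)=\max_l(x_l-x_i+a_i-a_l)$, and $a_i-a_l\le a'_i-a'_l$ for every $l$. □

**Proposition 9.** *The operator $T$ has an eigenvector in $\mathbb R^d$, with eigenvalue $\lambda\le0$. Put $\nu:=-\lambda$, and let $a,a'$ be any vectors with $T(a)\le\lambda+a$ and $T(a')\ge\lambda+a'$.*

1. *There is a configuration $\sigma$ such that*
$$\#\{j\in F^{\sigma(i)}:\ D_i(x^j,a)<\nu\}<b\qquad\text{for all } i\in[d].\tag{2.1}$$
*Hence, if $z$ takes its values in $[n]$, at most $d(b-1)$ indices $j\in A$ satisfy $m_{H_a^\sigma}(x^j,z_j)<\nu$.*
2. *For all $i\in[d]$ and $k\in[n]$, there is a* witness set *$G_{ik}\subset F^k$ of exactly $b$ indices, all satisfying $D_i(x^j,a')\le\nu$.*
3. *No hyperplane satisfies (2.1) with a larger number in place of $\nu$.*
4. *If $z$ vanishes on $A$ and $|A|>d(b-1)$, then $\nu=0$.*

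*Proof.* Write $\|u\|:=\max u-\min u$ and $W:=\max_j\|x^j\|$. Corresponding terms in $T(a)_i$ and $T(a)_l$ differ by at most $W$, so $\|T(a)\|\le W$. Thus $a\mapsto T(a)-T(a)_1$ maps the compact convex set $\{a:\ a_1=0,\ \|a\|\le W\}$ to itself. Brouwer's theorem gives an eigenvector.

Since $x^j_i+\min(a-x^j)=a_i-D_i(x^j,a)$, every vector $a$ satisfies
$$a_i-T(a)_i=\max_{k\in[n]}\ \big(b\text{-th smallest of the } D_i(x^j,a),\ j\in F^k\big).\tag{2.2}$$
In particular, $\lambda\le0$.

For (1), the left side of (2.2) is at least $\nu$, and we take for $\sigma(i)$ a maximizing $k$. An index with margin below $\nu$ is counted in (2.1) for some $i$, which gives the bound $d(b-1)$.

For (2), apply (2.2) at $a'$, where the left side is at most $\nu$.

For (3), consider any hyperplane $H_u^\tau$ and take $i\in\arg\max(a'-u)$. By Lemma 8, the $b$ indices of $G_{i,\tau(i)}$ satisfy $D_i(x^j,u)\le\nu$.

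For (4), every $F^k$ equals $A$. If $\nu>0$, then (2.1) allows at most $b-1$ points of $A$ in each sector. The sectors cover the space, so $|A|\le d(b-1)$. □

*Remark 10.* For $b=1$ and $z=y$, the number $T(a)_i$ is the second largest of the $T^k(a)_i$, where $T^k$ is the tropical projection on class $k$. So $T$ is the operator $\bigvee_{k<l}T^k\wedge T^l$ of [4, Section 3.1]. Statement (3) is a Collatz–Wielandt argument, as in [1]. The witness sets extend the witness points used for tropical regression in [2, Theorem 22].

**Corollary 11.** *If $\eta=0$, one eigenproblem gives a hyperplane $H$ and a number $\nu\ge\nu^*$ such that $m_H(x^j,y_j)\ge\nu$ for all but at most $dq$ indices.*

*Proof.* Take $A=[p]$, $z=y$ and $b=q+1$. If $|F^k|<b$ for some $k$, use the constant hyperplane of class $k$ and $\nu=+\infty$. Otherwise, $H^*$ satisfies (2.1) at level $\nu^*$, because only outliers are counted. Apply Proposition 9 (1) and (3). □

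With noise, treating the wrong labels as outliers would give about $d\eta p$ errors, which says nothing once $\eta\ge1/d$. We use the witness sets instead.

**Lemma 12.** *In the setting of Definition 3, suppose that the operator of $(A,z,b)$ has $\nu<\nu^*$. Then there is a pair $(i,k)$ such that every regular $j\in G_{ik}$ satisfies $c_j=k\ne z_j$.*

*Proof.* Take the smallest $i\in\arg\max(a'-a^*)$, and let $k:=\sigma^*(i)$. For $j\in G_{ik}$, Lemma 8 gives $D_i(x^j,a^*)\le\nu<\nu^*$. If $j$ is regular, the inequality $m_{H^*}(x^j,c_j)\ge\nu^*$ forces $c_j=k$. Finally, $z_j\neq k$ because $G_{ik}\subset F^k$. □

We call this pair the *clean pair*. Thus, as long as the margin is too small, one of only $dn$ explicit sets consists, up to outliers, of points that all need the same correction.

#### 2.1.2. *Computing with mean payoff games.*

**Theorem 13.** *(Comin [6, Theorem 1], refining an algorithm of OpenAI) Consider a mean payoff game with integer rewards, $V$ vertices and $E$ edges. A deterministic algorithm computes all its values, and positional strategies for both players that are optimal from every vertex, in $O(E+V^{181})$ arithmetic operations. All intermediate numbers have length polynomial in that of the input.*

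This theorem is used only for the running time. With the algorithm of Zwick and Paterson [18] in its place, all our results hold in pseudo-polynomial time.

**Proposition 14.** *The number $\nu$, a hyperplane and witness sets as in Proposition 9 can be computed deterministically from the points and $(A,z,b)$. This takes one mean payoff game of size polynomial in $d$ and $p$, and strongly polynomial time.*

*Proof.* After rescaling, the points are integral. An order statistic is computed by a sorting network with $O(p^2)$ comparators, each consisting of a minimum and a maximum. Hence $T$ is computed by an acyclic network of polynomial size with inputs $a_1,\dots,a_d$. Each other node $v$ takes the minimum or the maximum, over its arguments $v'$, of the value of $v'$ plus a constant $r(v,v')$. By inserting nodes with a single argument, we arrange that the inputs have height $0$, the outputs have a common height $\ell$, and the arguments of a node lie exactly one level below it.

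Identify output $i$ with input $i$. Give the minimum nodes to player MIN and the maximum nodes to player MAX, with edges $v\to v'$ of reward $r(v,v')$. Evaluate the network at an eigenvector, and subtract $h\lambda/\ell$ from the values at height $h$. The resulting function $\varphi$ agrees on identified nodes. Moreover, $\varphi(v)+\lambda/\ell$ is the optimum of $r(v,v')+\varphi(v')$ for the owner of $v$. By telescoping, each player can guarantee the mean payoff $\lambda/\ell$. So the game has value $\lambda/\ell$ everywhere, and solving it gives $\lambda$.

Fix an optimal positional strategy of MIN. Every cycle of the remaining graph has mean at most $\lambda/\ell$. The Bellman–Ford algorithm therefore gives $\psi$ with
$$\psi(v)\ge r(v,v')-\lambda/\ell+\psi(v')$$
on every remaining edge. Let $a$ be the restriction of $\psi$ to the inputs. By induction on $h$, a node $v$ of height $h$ evaluates at $a$ to at most $\psi(v)+h\lambda/\ell$. Hence $T(a)\le\lambda+a$.

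An optimal strategy of MAX gives $a'$ in the same way. The configuration and the witness sets are then read from (2.2) by sorting, with ties broken by index. □

### 2.2. Reusing the observed labels.

The witness sets depend on earlier corrections, and so on the observed labels. Hoeffding's inequality does not apply to them. We recover concentration by choosing the corrections at random and limiting the number of times each point is corrected.

The tools come from differential privacy. The random choice is the exponential mechanism of McSherry and Talwar [15]. Charging a point only when a set containing it is selected is an idea of Gupta et al. [12] and of Kaplan, Mansour and Stemmer [13]. The passage from stability to concentration is due to Dwork et al. [10] and Bassily et al. [3]. We prove the versions that we need.

**Definition 15.** A $(\theta,R)$-*process* is a finite rooted tree in which each edge $e$ carries a set $G_e\subset[p]$ and a weight function $w_e:[n]^p\to(0,\infty)$, such that:

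1. changing the label $y_j$ leaves $w_e(y)$ unchanged if $j\notin G_e$, and changes $\ln w_e(y)$ by at most $\theta$ otherwise;
2. along any path from the root, each index $j$ belongs to at most $R$ of the sets $G_e$.

Given $y$, we walk from the root to a leaf, choosing each edge with probability proportional to its weight. We write $P_y$ for the law of that leaf, and $E_y$ for the expectation under $P_y$.

**Lemma 16.** *Let $0<\theta\le\ln(3/2)$ and $\xi\ge\theta(R\ln3+L)/\ln(3/2)$. If $y$ and $y'$ differ in at most one coordinate, then every function $\phi$ from the leaves to $[0,1]$ satisfies*
$$E_y\phi\le e^{\xi}E_{y'}\phi+e^{-L}.$$

*Proof.* Let $j$ be that coordinate, and put $\alpha:=\ln(3/2)/\theta\ge1$. At a given node, let $\pi_e$ and $\pi'_e$ be the transition probabilities for $y$ and $y'$. Let $J$ be the set of outgoing edges with $j\in G_e$, and put
$$t:=\sum_{e\in J}\pi_e,\qquad r_e:=\frac{w_e(y')}{w_e(y)},\qquad \bar r:=\sum_e\pi_er_e .$$
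Then $\pi_e/\pi_e'=\bar r/r_e$. We have $r_e^\alpha\in[2/3,3/2]$ on $J$, and $r_e=1$ outside $J$. Jensen's inequality gives $\bar r^\alpha\le1+t/2$, hence
$$\sum_e\pi_e\Big(\frac{\pi_e}{\pi'_e}\Big)^{\alpha}3^{-\mathbf 1[e\in J]}\le\Big(1+\frac t2\Big)\Big(1-t+\frac t2\Big)\le1 .$$

Apply this inequality at each node, from the leaves up to the root. A path has at most $R$ edges whose set contains $j$, so $E_y[(P_y/P_{y'})^\alpha]\le3^R$. By Markov's inequality, the leaves with $P_y>e^\xi P_{y'}$ have $P_y$-probability at most $3^Re^{-\alpha\xi}\le e^{-L}$. The other leaves contribute at most $e^\xi E_{y'}\phi$ to $E_y\phi$. □

**Lemma 17.** *Run a $(\theta,R)$-process on independent random labels. Suppose that each leaf $h$ carries a set $G^h$ of at most $b\le p$ indices, and functions $f^h_j:[n]\to[0,1]$ for $j\in G^h$. For the leaf $h$ that is reached, put*
$$Z:=\sum_{j\in G^h}\big(f_j^h(y_j)-\bar f_j^h\big),\qquad\text{where}\quad \bar f^h_j:=\sum_k\mathbb P(y_j=k)f^h_j(k).$$
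*Then*
$$\mathbb P\big(Z\ge6(R+L)\theta b+2L/\theta\big)\le8pe^{-L}.$$

*Proof.* Put $\xi:=3(R+L)\theta$, $\kappa:=2\xi b$ and $\tau:=\kappa+2L/\theta$. We must bound $\mathbb P(Z\ge\tau)$. As $|Z|\le b$, we may assume $\xi\le1/2$. Then $\theta\le1/36$ and $\kappa\le b$. Set $f^h_j:=0$ for $j\notin G^h$.

Below each leaf $h$, add two edges. The first, called the *alarm*, has set $G^h$ and weight $e^{\theta(Z-\tau)}$. The second has empty set and weight $1$. This is a $(\theta,R+1)$-process. Since $L\ge6$, Lemma 16 applies to it with our value of $\xi$. Let $\mathcal A$ be the event that the walk ends with an alarm.

Fix $j$, and let $y'$ be obtained from $y$ by replacing $y_j$ with an independent copy. Conditionally on $(y,y')$, apply Lemma 16 to $\phi=\mathbf 1_{\mathcal A}f^h_j(y_j)$, and then average over $(y,y')$. The vector $y'$ has the law of $y$ and is independent of $y_j$, so
$$\mathbb E\big[\mathbf 1_{\mathcal A}f^h_j(y_j)\big]\le e^\xi\,\mathbb E\big[\mathbf 1_{\mathcal A}\bar f^h_j\big]+e^{-L}.$$
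Summing over $j$ and using $e^\xi-1\le2\xi$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal A}(Z-\kappa)\big]\le pe^{-L}.$$

On the other hand, $Z-\kappa\ge1-(2b+1)\mathbf 1[Z<\kappa+1]$. When $Z<\kappa+1$, the alarm has conditional probability at most $e^{\theta-2L}\le e^{-L}$. Therefore
$$\mathbb P(\mathcal A)\le(p+2b+1)e^{-L}\le4pe^{-L}.$$
When $Z\ge\tau$, the alarm has conditional probability at least $1/2$. Hence $\mathbb P(Z\ge\tau)\le2\,\mathbb P(\mathcal A)$. □

### 2.3. Optimal margin in the noisy case.

If $\Lambda^3d>p$, a constant hyperplane with $\nu=+\infty$ satisfies Theorem 4. We assume from now on that $\Lambda^3d\le p$, and we set
$$R:=\Big\lceil\sqrt{\frac{\gamma p}{dL}}\,\Big\rceil,\qquad N:=\Big\lceil\frac{100(R+1+L)}\gamma\Big\rceil,\qquad g:=q+2NL,\qquad B:=\Big\lceil\frac{8g}\gamma\Big\rceil\le\frac{9g}\gamma .$$

#### 2.3.1. *The algorithm.*

A *round* with data $(A,b)$ applies Proposition 14 to $(A,z,b)$. It offers one *move* for each pair $(i,k)$, namely setting $z_j:=k$ for all $j\in G_{ik}$. The *score* of this move is
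$$s_{ik}:=\sum_{j\in G_{ik}}\big(\mathbf 1[y_j=k]-\mathbf 1[y_j=z_j]\big).$$
It is the amount by which the move decreases $\operatorname{err}(z):=\#\{j:\ z_j\ne y_j\}$. One option is drawn with probability proportional to $(1+1/N)^{\text{score}}$, and is carried out.

**Labelling phase.** Start from $z=0$. While $A:=\{j:\ z_j=0\}$ is nonempty, play a round with $b:=\lceil|A|/d\rceil$.

**Correction phase.** An index is *frozen* once its working label has been changed $R$ times in this phase. Repeat the following steps, where $A$ is the current set of unfrozen indices and $b:=B$.

1. If $|F^k|<B$ for some $k$, return the constant hyperplane of class $k$, with $\nu=+\infty$.
2. Otherwise, play a round with one more option, *stop*, of score $2g$. If stop is drawn, return the hyperplane and the number $\nu$ computed in this round.

If $p$ moves are made in the correction phase, the algorithm gives up and returns a constant hyperplane with $\nu=+\infty$.

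There are at most $2p$ rounds. The integers $R,N,g,B$ are polynomially bounded in $p$, so the probabilities are rationals whose length is polynomial in $p$. With Proposition 14, this gives the running time in Theorem 4. We count a draw from such an explicit distribution as a basic operation; fair coins simulate it in expected time polynomial in $p$.

#### 2.3.2. *Analysis.*

For a move with set $G$ and class $k$, define its *mean score*
$$\bar s:=\sum_{j\in G}\big(\mu_j(k)-\mu_j(z_j)\big),\qquad\text{where } \mu_j(l):=\mathbb P(y_j=l)\text{ and }\mu_j(0):=0 .$$
Put $R':=1$ in the labelling phase and $R':=R+1$ in the correction phase.

**Lemma 18.** *With probability at least $1-\delta$, the following two statements hold in every round.*

*(a) The score of the option drawn exceeds the highest score minus $2NL$.*

*(b) If the round has $\nu<\nu^*$, the move of the clean pair has score*
$$s\ge\bar s-24(R'+L)b/N-2NL .$$

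*Proof.* An option whose score is at least $2NL$ below the highest is drawn with probability at most $(1+1/N)^{-2NL}\le e^{-L}$. There are at most $d^2$ such options. So (a) fails in a given round with probability at most $d^2e^{-L}$.

For (b), consider the tree of all possible sequences of options. Such a sequence determines the working labels and the frozen indices. The computation of Proposition 14 is deterministic and does not read $y$. Hence the tree, its witness sets and its clean pairs do not depend on $y$.

Attach to each move its witness set, and to stop the empty set. Changing one label changes a score by at most $2$. The sizes $b$ in the labelling phase are deterministic, so the number $t$ of a round determines its phase and its value of $b$. The tree truncated just before round $t$ is then a $(2/N,R')$-process.

Consider a leaf $h$ of this truncated tree at which round $t$ is played with $\nu<\nu^*$. Let $(i,k)$ be its clean pair, and set
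$$G^h:=G_{ik},\qquad f^h_j(l):=\tfrac12\big(1-\mathbf 1[l=k]+\mathbf 1[l=z_j]\big).$$
Then $s-\bar s=-2Z$. At all other leaves, set $G^h:=\emptyset$. By Lemma 17 with $\theta=2/N$, statement (b) fails in round $t$ with probability at most $8pe^{-L}$.

The total probability of failure is at most $2p(d^2+8p)e^{-L}\le\delta$. □

The next two propositions hold on the event of Lemma 18.

**Proposition 19.** *The labelling phase ends with*
$$\operatorname{err}(z)\le\eta p+48Lp/N+dL(q+4NL).$$

*Proof.* Every round has $|A|>d(b-1)$, so $\nu=0<\nu^*$ by Proposition 9 (4). By Lemma 12, the move of the clean pair has $\bar s\ge(1-\eta)b-q$. By Lemma 18, the move drawn has score at least
$$(1-\eta)b-q-48Lb/N-4NL .$$
The values of $b$ add up to $p$. Each round multiplies $|A|$ by at most $1-1/d$, so there are at most $d\ln p+1\le dL$ rounds. The error starts at $p$ and decreases by the sum of the scores. □

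**Proposition 20.** *Let $z^0$ be the working labels at the start of the correction phase. This phase returns $H$ and $\nu\ge\nu^*$ with*
$$\#\{j:\ m_H(x^j,y_j)<\nu\}\le\operatorname{err}(z^0)+\frac{9p}{\gamma R}+dB .$$

*Proof.* The option stop has score $2g$. By Lemma 18 (a), every move drawn therefore has score greater than $2g-2NL\ge g$. Thus $\operatorname{err}(z)$ decreases, there are at most $p/g<p$ moves, and the algorithm does not give up. These moves make at most $Bp/g\le9p/\gamma$ changes of working labels in total. So at most $9p/(\gamma R)$ indices are frozen.

Consider a round with $\nu<\nu^*$. By Lemma 12, each regular index contributes at least $\gamma$ to the mean score of the clean pair. Each outlier contributes at least $-1$. Hence $\bar s\ge\gamma B-2q$. Since $24(R+1+L)/N\le\gamma/4$, Lemma 18 (b) gives
$$s\ge\tfrac34\gamma B-2q-2NL\ge6g-2g=4g .$$
By (a), the option drawn has score greater than $3g$, so it is not stop. The number returned is therefore at least $\nu^*$.

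Finally, let $z$ be the last working labels. At most $d(B-1)$ unfrozen indices satisfy $m_H(x^j,z_j)<\nu$. This follows from Proposition 9 (1) if the algorithm ends in step 2, and from $|F^k|<B$ if it ends in step 1. Any other index with $m_H(x^j,y_j)<\nu$ is frozen or satisfies $z_j\ne y_j$. □

*Proof of Theorem 4.* By Propositions 19 and 20, with probability at least $1-\delta$ we have $\nu\ge\nu^*$, and the number of indices with margin below $\nu$ is at most
$$\eta p+10\Lambda dq+O\Big(\frac{Lp}N+\frac p{\gamma R}+dN(L^2+\Lambda)\Big).$$
The choice of $R$ and $N$ gives
$$\frac{Lp}N\le L^{3/2}\gamma^{1/2}\sqrt{dp},\qquad \frac p{\gamma R}\le L^{1/2}\gamma^{-3/2}\sqrt{dp},\qquad dN=O\Big(\sqrt{\frac{dp}{\gamma L}}+d\Lambda\Big).$$
Hence
$$dN(L^2+\Lambda)=O\Big(\big(L^{3/2}\gamma^{-1/2}+L^{1/2}\gamma^{-3/2}\big)\sqrt{dp}+\Lambda^3d\Big).$$
Since $\Lambda^3d\le p$, each of the three error terms is $O(\sqrt{\Lambda^3dp})$. □

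## 3. Further Topics

### 3.1. The Margin on Unseen Data.

Generalization bounds of Vapnik–Chervonenkis type for tropical SVMs appear in [17]. Since the output is a single hyperplane, an argument of the same kind applies to it.

**Corollary 21.** *Let $(x,y)$ be a random pair in $\mathbb Q^d\times[n]$, and let $H^*$ be a hyperplane. Suppose that, outside a set of values of $x$ of probability at most $\omega$, the three conditions of Definition 3 hold for some class $c(x)$ and the law of $y$ given $x$. Run the algorithm on $p$ independent copies of $(x,y)$, with $q:=\min(p,\lceil2\omega p\rceil+L)$. With probability at least $1-3\delta$, its output satisfies*
$$\nu\ge\nu^*\qquad\text{and}\qquad\mathbb P_{x,y}\big(m_H(x,y)<\nu\big)\le\eta+\varepsilon,$$
*where $\varepsilon:=C'\big(\sqrt{\Lambda^3d/p}+\Lambda d\omega\big)$ and $C'$ is an absolute constant.*

*Proof.* We may assume $\Lambda^3d\le p$. If $q<p$, the Chernoff bound shows that there are more than $q$ outliers with probability at most $e^{(e-1)\omega p-q}\le\delta$. Otherwise Theorem 4 applies conditionally on the points. Since $\Lambda dq/p\le2\Lambda d\omega+2\Lambda^2d/p$, it gives the required bound for the empirical frequency.

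It remains to compare frequencies with probabilities, uniformly over the events $\{m_H(x,y)<\nu\}$. The value $\nu=+\infty$ is returned only with a constant hyperplane, for which it defines the same event as $\nu=1$.

For a fixed configuration, the trace of such an event on $p$ labelled points is determined by the truth values of the $pd^2$ inequalities
$$x^j_l-x^j_i+a_i-a_l<\nu .$$
These are affine in $(a,\nu)\in\mathbb R^{d+1}$. There are therefore at most $\Pi:=n^d(pd^2+1)^{d+1}$ traces. By the Vapnik–Chervonenkis inequality [7, Theorem 12.5], the largest deviation exceeds $t$ with probability at most $8\Pi e^{-pt^2/32}$. This is at most $\delta$ for some $t=O(\sqrt{dL/p})$. □

*Remark 22.* For $\omega=0$, a sample of size $\tilde O(d/(\gamma^3\varepsilon^2))$ thus suffices. No algorithm can improve the dependence on $d$ by more than logarithmic factors. Indeed, every binary labelling of the $d$ unit vectors is realized with margin $1$ at apex $0$. Draw this labelling uniformly, and let $x$ be a uniformly chosen unit vector. With $p\le d/2$ examples, any algorithm has expected error at least $1/4$, even without noise.

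When the noise rate is the same everywhere, the clean classes themselves are recovered with their full margin.

**Corollary 23.** *In Corollary 21, suppose that $\omega=0$ and that $\mathbb P(y\ne c(x)\mid x)=\eta$ almost surely. On the same event,*
$$\mathbb P_x\big(m_H(x,c(x))<\nu^*\big)\le\varepsilon/\gamma .$$

*Proof.* At each $x$, at most one class has margin at least $\nu$. If it is $c(x)$, the event $m_H(x,y)<\nu$ has conditional probability $\eta$. In every other case, it has conditional probability at least $\eta+\gamma$. Hence $\eta+\gamma\,\mathbb P_x(m_H(x,c(x))<\nu)\le\eta+\varepsilon$, and we conclude with $\nu\ge\nu^*$. □

### 3.2. Starting from Another Classifier.

The correction phase turns any classifier into a tropical hyperplane that is almost as accurate and has the optimal margin. This is a tropical counterpart of the distillation theorem of [5], with several classes and with a margin guarantee.

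**Proposition 24.** *Let $z^0\in[n]^p$ be independent of the labels, for instance the predictions of a neural network trained on other data. If the correction phase is started from $z^0$, then Theorem 4 holds with $\operatorname{err}(z^0)$ in place of $\eta p$.*

*Proof.* Condition on $z^0$. The proof of Lemma 18 applies with an empty labelling phase. Proposition 20 and the final estimates of Section 2.3 are unchanged. □

### 3.3. Remaining Questions.

Theorem 4 compares the output with the noise bound $\eta$. When most labels are much less noisy than $\eta$, the error of $H^*$ is smaller, and we match it only if Proposition 24 is given an equally accurate starting classifier. We also do not claim that the powers of $\gamma$ and $\varepsilon$ in the sample size, or the cost $\Lambda d$ of an outlier, are optimal.

## References

[1] Marianne Akian, Stéphane Gaubert, and Alexander Guterman. Tropical polyhedra are equivalent to mean payoff games. *International Journal of Algebra and Computation*, 22(1):1250001, 2012.

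[2] Marianne Akian, Stéphane Gaubert, Yang Qi, and Omar Saadi. Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria. *SIAM Journal on Discrete Mathematics*, 37:632–674, 2023.

[3] Raef Bassily, Kobbi Nissim, Adam Smith, Thomas Steinke, Uri Stemmer, and Jonathan Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[4] Samuel Boïté and Théo Molfessis. Soft-margin tropical support vector machines. Manuscript, supervised by Xavier Allamigeon and Stéphane Gaubert.

[5] Sitan Chen, Frederic Koehler, Ankur Moitra, and Morris Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. In *NeurIPS*, 2020.

[6] Carlo Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[7] Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

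[8] Ilias Diakonikolas, Themis Gouleakis, and Christos Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

[9] Ilias Diakonikolas, Christos Tzamos, and Daniel M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *STOC*, 2023.

[10] Cynthia Dwork, Vitaly Feldman, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Aaron Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[11] Bernd Gärtner and Martin Jaggi. Tropical support vector machines. ACS technical report, 2008.

[12] Anupam Gupta, Katrina Ligett, Frank McSherry, Aaron Roth, and Kunal Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[13] Haim Kaplan, Yishay Mansour, and Uri Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

[14] Pascal Massart and Élodie Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

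[15] Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[16] Xiaoxian Tang, Houjie Wang, and Ruriko Yoshida. Tropical support vector machine and its applications to phylogenomics. *Algebraic Statistics*, 14(2):133–165, 2023.

[17] Ruriko Yoshida, Misaki Takamori, Hideyuki Matsumoto, and Keiji Miura. Tropical support vector machines: evaluations and extension to function spaces. arXiv:2101.11531, 2021.

[18] Uri Zwick and Mike Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science*, 158:343–359, 1996.
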